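# Root-n Inference on Irregular Functionals of Tame Laws at Nearly $n^{-1/4}$ Nuisance Rates via Temperature Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of an optimal treatment policy is an average $\mathbb E[\phi(Q(X))]$ of a non-differentiable function of a regression. Root-$n$ confidence intervals that allow tied treatments are known under a margin condition with exponent $\delta$. In mean square, they ask that $Q$ be learned faster than $n^{-(2+\delta)/(4+4\delta)}$. This rate is $n^{-3/8}$ for a bounded density and approaches $n^{-1/2}$ as $\delta\to0$.

We evaluate a de-biased, smoothed estimator at several temperatures and extrapolate to temperature zero with a linear program, which is not told the exponents in the bias. Assume bounded outcomes, strong positivity, and a propensity learned at rate $n^{-1/4}$. Let $\phi$ be any Lipschitz semialgebraic function. Let the law of $Q(X)$ be *tame*, meaning a finite mixture of subanalytic images of smooth densities. For any given $\gamma>0$, our estimator is then root-$n$ asymptotically linear when $Q$ is learned at rate $n^{-1/4-\gamma}$. Ties are allowed, $\delta$ enters neither the rate nor the tuning, and $Q$ itself need not be smooth.

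When the smoothing bias has an expansion of finite order $K$, we prove a uniform bound in which a regression error $\epsilon$ costs $\epsilon^{2K/(K+1)}$, and we show that this cost is minimax optimal. On a one-parameter family of power laws, every de-biased estimator whose smoother is fixed in advance needs a polynomially faster nuisance rate than ours.

## 1 Introduction

Many causal parameters are obtained by optimizing separately for each type of unit and then averaging. Let $X$ denote covariates, $A\in[N]$ a treatment, $Y$ an outcome, and $Q(a,x)=\mathbb E[Y\mid A=a,X=x]$. Under the usual identifying conditions, the best mean outcome that a treatment policy can achieve is

$$V^*=\mathbb E\Big[\max_{a\in[N]}Q(a,X)\Big].$$

Instrumental-variable bounds, calibration errors and maximin values have the same form, with another non-smooth function in place of the maximum. When treatments tie with positive probability, regular estimators generally do not exist (Hirano and Porter, 2012).

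Whitehouse, Chen, Austern and Syrgkanis (2025), henceforth WCAS, obtain root-$n$ normal inference in spite of ties by de-biasing a softmax approximation. They assume that the positive sub-optimality gaps have density $O(t^{\delta-1})$ near zero. The smoothing bias at temperature $s$ is then $O(s^{1+\delta})$, while a regression error $\epsilon$ leaves a remainder of order $\epsilon^2/s$. Making both negligible requires

$$\epsilon=o\big(n^{-\frac{2+\delta}{4(1+\delta)}}\big).\tag{1}$$

The same exponent appears in Luedtke and van der Laan (2016). Smooth functionals need only $\epsilon=o(n^{-1/4})$, and the difference matters for flexible learners. A learner with rate $n^{-\alpha/(2\alpha+p)}$ in $p$ dimensions needs smoothness $\alpha>p/2$ for a smooth functional. It needs $\alpha>3p/2$ to meet (1) with $\delta=1$. The temperature used by WCAS also depends on the unknown $\delta$.

We ask whether (1) is an unavoidable cost of non-differentiability. It is unavoidable if an upper bound on the density is all that is known. If the distribution of the gaps has an asymptotic expansion, even one with unknown exponents, almost all of the cost can be removed.

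### 1.1 Contributions and Overview

We consider targets $V^*=\mathbb E[\phi(Q(X))]$ with $\phi$ Lipschitz.

- In Section 3 we introduce an extrapolated estimator and prove a finite-sample bound on its distance from a sample mean (Theorem 3.2). One regression fit and one propensity fit serve all temperatures. Under a margin condition alone, the bound recovers (1). Under a bias expansion of order $K$, the required rate is $n^{-1/4-1/(4K)}$.

- In Section 4 we show that expansions of every order hold when $\phi$ is semialgebraic and the law of $Q(X)$ is tame (Theorem 4.2). Neither convexity nor a description of the kinks of $\phi$ is needed. Together these results give the following.

> **Informal Theorem 1.** Assume bounded outcomes and strong positivity. Let $\phi$ be Lipschitz and semialgebraic, and fix $\gamma\in(0,1/4]$. There is one estimator $\widehat V$ such that, whenever $Q(X)$ has a tame law and independent nuisance estimates satisfy $\|\widehat Q-Q\|_2=O_{\mathbb P}(n^{-1/4-\gamma})$ and $\|\widehat p-p\|_2=O_{\mathbb P}(n^{-1/4})$,
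> $$\sqrt n(\widehat V-V^*)=\frac1{\sqrt n}\sum_{i=1}^n\rho(Z_i)+o_{\mathbb P}(1).$$
> The vector $Q(X)$ may lie on the kinks of $\phi$ with positive probability. When it almost surely does not, $\rho$ is the usual efficient influence function.

- In Section 5 we prove that the exponents $1/4+1/(4K)$ and $1/4$ cannot be lowered in the minimax sense (Theorem 5.1). We also prove that no smoother fixed in advance matches extrapolation (Theorem 5.2).

- In Appendix E we treat two-stage regimes under a conditional version of the expansion assumption.

Two observations underlie the analysis. The first is that the softmax is already an extrapolation. If $\phi_s(u)=s\log\sum_a e^{u_a/s}$ is the softplus, then the softmax equals $\phi_s-s\,\partial_s\phi_s$. This operation removes the bias term proportional to $s$, which comes from exact ties. Near-ties contribute further powers of $s$, and these can be removed as well.

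The second is that the powers need not be known or estimated. The estimates at different temperatures share the same leading sampling error, which acts as a shift of their common limit. That limit can be recovered stably even when the exponents cannot.

### 1.2 Related Work

**Inference on optimal policy values.** WCAS is the closest work. Our estimator at a single temperature is their de-biased construction with a different smoother. Luedtke and van der Laan (2016) and Shi et al. (2020) handle ties by evaluating repeatedly refitted policies. Xu and Guo (2025) study the attainable variance at ties, and Lu et al. (2026) treat reinforcement learning. Levis et al. (2023) smooth with the softplus, and Park (2024) builds bias-aware intervals around a smoothed estimator.

Other routes to root-$n$ inference exclude ties and use sup-norm nuisance rates (Semenova, 2023) or smoothness of $Q$ in the covariates (Chen et al., 2025). We use only mean-square rates and assumptions on the law of $Q(X)$.

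**Extrapolation.** Linear extrapolation with known exponents is the generalized jackknife (Schucany et al., 1971). Bach (2021) applies it to smoothed convex optimization. Levy and van der Laan (2018) combine higher-order kernels with de-biasing for the distribution of the conditional treatment effect. Bibaut and van der Laan (2017) estimate a bias exponent in order to select a smoothing level.

Extrapolation with unknown exponents goes back to Aitken (1926) and Shanks (1955). Our linear program is a constrained form of their transformation. Its analysis adapts Nemirovski's idea of fitting a norm-bounded filter and commuting it with an oracle filter (see Juditsky and Nemirovski, 2009).

**Singular integrals and lower bounds.** Deriving power-log expansions from resolution of singularities and Mellin transforms is classical (Atiyah, 1970; Jeanquartier, 1970). Watanabe (2009) develops this method for Bayesian statistics. Our lower bounds use the structure-agnostic model of Balakrishnan et al. (2023), and the proof of Theorem 5.1 is a random-sign argument of their kind. First-order de-biasing is optimal for the smooth functionals studied there and by Jin and Syrgkanis (2025).

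### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2(P)$ norm, and $\mathbb P_n$ for the sample average. Nuisance estimates are independent of the sample, and expectations are conditional on them. "Subanalytic" means globally subanalytic, that is, definable in $\mathbb R_{\mathrm{an}}$. This class contains all semialgebraic functions and the restrictions of analytic functions to compact boxes, and it is closed under composition.

## 2 Problem Formulation and Preliminaries

### 2.1 Data and Target

We observe $n$ i.i.d. copies of $Z=(X,A,Y)$ with $A\in[N]$ and $Y\in\mathbb R^{d_0}$. Put $p(a\mid x)=P(A=a\mid X=x)$ and $Q(x)=(Q(a,x))_{a\in[N]}\in\mathbb R^d$, where $d=Nd_0$. The target is

$$V^*=\mathbb E[\phi(Q(X))].$$

**Assumption 1.** We have $|Y|\le M$, and both $p$ and its estimate $\widehat p$ are at least $\eta>0$. The function $\phi:\mathbb R^d\to\mathbb R$ is Lipschitz and has one-sided directional derivatives $\phi'(u;v)$ everywhere.

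The last condition holds for every Lipschitz semialgebraic $\phi$, because a bounded semialgebraic function of one variable has one-sided limits. We write $\epsilon=\|\widehat Q-Q\|_2$ and $\epsilon_p=\|\widehat p-p\|_2$, treating both errors as vectors indexed by the treatment.

### 2.2 Smoothing and the Expansion Assumption

Fix a probability density $\kappa$ in the Schwartz class on $\mathbb R^d$. For a temperature $s>0$, define

$$\phi_s(u)=\int\phi(u+sv)\kappa(v)\,dv,\qquad V(s)=\mathbb E[\phi_s(Q(X))].$$

A Gaussian $\kappa$ can always be used. For $\phi=\max$ we take independent centered Gumbel coordinates, which makes $\phi_s$ the softplus. The parameter $\beta$ of WCAS is $1/s$.

By Lemma A.1, $\nabla\phi_s(u)$ converges as $s\to0$ to

$$w(u)=-\int\phi'(u;v)\nabla\kappa(v)\,dv.$$

This equals $\nabla\phi(u)$ wherever $\phi$ is differentiable. For the softplus it is the uniform distribution on the maximizing treatments. Put $\Omega(s)=\|\nabla\phi_s(Q)-w(Q)\|_2$.

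A *power family of size $m$* is a set of at most $m$ functions $s^a\log^l s$, with real $a\ge1$ and integer $l\ge0$, that is closed under lowering $l$.

**Assumption 2** (expansion of order $K>1$, with constants $m,L,\nu>0$). There is a function $b$ in the span of some power family of size $m$ such that, for $0<s\le1$,

$$|V(s)-V^*-b(s)|\le Ls^K\qquad\text{and}\qquad\Omega(s)\le Ls^\nu.$$

The exponents and coefficients of $b$ are unknown. The coefficients may be arbitrarily large, and the exponents may be arbitrarily close together. The assumption involves only the law of $Q(X)$. The next result relates it to familiar conditions.

**Proposition 2.1.**

(a) *Let $\phi$ be a maximum of finitely many affine functions. Let $\Delta$ be the smallest positive gap between $\phi$ and one of these functions at $Q(X)$, with $\Delta=\infty$ if there is none. If $P(\Delta\le t)\le Ht^\delta$ for all $t>0$, then Assumption 2 holds with $m=1$, $K=1+\delta$ and $\nu=\delta/2$.*

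(b) *Let $\phi=\max$ with two treatments, and let $\tau$ be the conditional treatment effect. Suppose that for some $\delta>0$, some $\delta_i\ge0$, and all $t>0$,*

$$\Big|P(|\tau|\le t)-\sum_{i=1}^mc_it^{\delta_i}\Big|\le Ht^{K-1},\qquad P(0<|\tau|\le t)\le Ht^\delta.$$

*Then Assumption 2 holds with these $m$ and $K$, and with $\nu=\delta/2$.*

*In both cases $L$ depends only on $H,K,\delta,\phi$ and $\kappa$.*

For example, let $|\tau|$ have an atom at zero and a density $t^{\delta-1}h(t)$ on $(0,t_0)$, with $h\in C^k[0,t_0]$. Taylor's theorem gives the hypothesis of (b) with $m=k+1$ and $K=1+\delta+k$. Here $\delta$ is any positive real number, and the law is unrestricted beyond $t_0$. The treatment-effect distributions in both simulation designs of WCAS have this form with $h\in C^\infty$.

## 3 Inference by Extrapolation to Zero Temperature

Let $\nabla_a$ denote the block of the gradient that belongs to treatment $a$. The de-biased score at temperature $s$ is

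$$\Psi_s(Z)=\phi_s(\widehat Q(X))+\frac{\nabla_A\phi_s(\widehat Q(X))^\top\{Y-\widehat Q(A,X)\}}{\widehat p(A\mid X)}.\tag{2}$$

The limiting influence function is

$$\rho(Z)=\phi(Q(X))+\frac{w_A(Q(X))^\top\{Y-Q(A,X)\}}{p(A\mid X)}-V^*.$$

For the optimal policy value, $\rho$ coincides with the influence function of WCAS.

Given numbers $y_0,\dots,y_{2m}$, consider the linear program

$$\min_{v\in\mathbb R,\;c\in\mathbb R^{m+1}}\ \max_{0\le i\le m}\Big|\sum_{j=0}^mc_jy_{i+j}-v\Big|\qquad\text{subject to}\quad\sum_jc_j=1,\quad\sum_j|c_j|\le3^m.\tag{3}$$

Let $\mathrm{Ext}_m(y)$ be the smallest optimal $v$. The program looks for a signed moving average that makes the sequence as flat as possible, and returns the level of the flattened sequence. For $m=1$ it is a constrained version of Aitken's rule. Our estimator is

$$\widehat V=\mathrm{Ext}_m\big(\mathbb P_n\Psi_{s_0},\dots,\mathbb P_n\Psi_{s_{2m}}\big),\qquad s_j=2^{-j}s.\tag{4}$$

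**Lemma 3.1.** *Let $b$ lie in the span of a power family of size $m$, and let $y_j=v+b(2^{-j}s)+e_j$ for $0\le j\le2m$. Then*

$$|\mathrm{Ext}_m(y)-v|\le2\cdot9^m\max_j|e_j|.$$

*Proof.* Let $c^*$ be the coefficient vector of the polynomial

$$\prod\frac{z-2^{-a}}{1-2^{-a}},$$

with one factor for each member $s^a\log^ls$ of the family. Its entries sum to one. Since $a\ge1$, each factor has coefficients of $\ell^1$ norm at most 3. Hence $c^*$ is feasible in (3).

The sequence $b(2^{-j}s)$ is a sum of terms $(2^{-a})^jq_a(j)$, where the degree of the polynomial $q_a$ is less than the multiplicity of the root $2^{-a}$. Therefore $\sum_jc_j^*\,b(2^{-i-j}s)=0$ for all $i$.

Let $T=(y_{i+j})_{0\le i,j\le m}$ and $\bar e=\max_j|e_j|$. We have shown that $\|Tc^*-v\mathbf 1\|_\infty\le3^m\bar e$. An optimal pair $(\widehat v,\widehat c)$ thus satisfies $\|T\widehat c-\widehat v\mathbf 1\|_\infty\le3^m\bar e$. Taking inner products with $\widehat c$ and $c^*$ respectively gives

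$$|\widehat c^{\,\top}Tc^*-v|\le9^m\bar e,\qquad|c^{*\top}T\widehat c-\widehat v|\le9^m\bar e.$$

The two bilinear forms are equal because $T$ is symmetric. ∎

We apply the lemma with the random limit $v=V^*+\mathbb P_n\rho$. The leading sampling error then passes through the extrapolation unchanged, and only smaller terms are amplified.

**Theorem 3.2.** *Under Assumptions 1 and 2, for all $n$ and all $s\in(0,1]$, the estimator (4) satisfies*

$$\big\{\mathbb E(\widehat V-V^*-\mathbb P_n\rho)^2\big\}^{1/2}\le C\,36^mR,$$

$$R=Ls^K+\frac{\epsilon^2}{s}+\epsilon\,\epsilon_p+\frac{\epsilon/s+\epsilon_p+s+Ls^\nu}{\sqrt n}.$$

*The constant $C$ depends only on $\phi,\kappa,M,\eta$ and the dimensions.*

Let $\widehat\sigma^2$ be the sample variance of $\Psi_s$.

**Corollary 3.3.** *Suppose Assumption 1 and one of the following hold.*

(a) *(Uniform version.) The laws $P_n$ satisfy both assumptions with fixed constants, and (4) uses that $m$. The temperature satisfies $n^{-1/2}\le s_n=o(n^{-1/(2K)})$, and*

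$$\epsilon=o_{\mathbb P}(s_n^{1/2}n^{-1/4}),\qquad\epsilon\,\epsilon_p=o_{\mathbb P}(n^{-1/2}),\qquad\epsilon_p=o_{\mathbb P}(1).$$

(b) *(Unknown expansion.) For some $\gamma\in(0,1/4]$ we have $\epsilon=O_{\mathbb P}(n^{-1/4-\gamma})$ and $\epsilon_p=O_{\mathbb P}(n^{-1/4})$. The estimator uses $m_n=\lceil\log\log n\rceil$ and $s_n=n^{-\theta}$, with $0<\theta<2\gamma$. The fixed law $P$ satisfies Assumption 2 for some $K>1/(2\theta)$ and some $m,L,\nu$.*

*Then $\sqrt n(\widehat V-V^*)=\sqrt n\,\mathbb P_n\rho+o_{\mathbb P}(1)$. If $\operatorname{Var}\rho$ is bounded away from zero, the interval $\widehat V\pm z_{1-\alpha/2}\,\widehat\sigma/\sqrt n$ has coverage tending to $1-\alpha$.*

The proofs are in Appendix B.

**Remark 3.4 (nuisance rates).** With a suitable temperature, part (a) covers every regression rate $n^{-r}$ with $r>1/4+1/(4K)$. The table gives this threshold when $|\tau|$ has density $t^{\delta-1}h(t)$ near zero, together with an arbitrary atom at zero. The first row is condition (1).

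| | $\delta\to0$ | $\delta=1/2$ | $\delta=1$ |
|---|---|---|---|
| $h$ bounded | $1/2$ | $5/12$ | $3/8$ |
| $h\in C^1$ | $3/8$ | $7/20$ | $1/3$ |
| $h\in C^2$ | $1/3$ | $9/28$ | $5/16$ |
| $h\in C^\infty$ | $1/4$ | $1/4$ | $1/4$ |

**Remark 3.5 (cross-fitting).** With a fixed number of folds, average each $\mathbb P_n\Psi_{s_j}$ over the folds and then extrapolate. The errors $e_j$ in the proof become averages of fold-specific errors, so Corollary 3.3 is unchanged.

## 4 Extrapolation for General Irregular Functionals

We now give a condition under which Assumption 2 holds at every order, for every Lipschitz semialgebraic $\phi$.

**Definition 4.1.** A law on $\mathbb R^d$ is *tame* if it is a finite mixture of laws of vectors $g(U)$, where:

- $U$ has density $f\mathbf 1_D$ on some $\mathbb R^k$, with $f\in C^\infty(\mathbb R^k)$ and $D$ bounded and subanalytic;
- $g:D\to\mathbb R^d$ is bounded and subanalytic.

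The map $g$ may be discontinuous, constant on open sets, or degenerate to any finite order. Splines, trees, ReLU and sigmoid networks, and thresholded versions of these all qualify. Tame laws can therefore put mass on kinks and can have arbitrarily small margin exponents.

Tameness does not require $Q$ to be smooth. For instance, one may have $Q=g\circ\Phi$, where $\Phi$ is any measurable feature map such that $\Phi(X)$ has a density as above. The estimator does not use $g$, $\Phi$, $f$ or $k$.

**Theorem 4.2.** *Let $\phi$ be Lipschitz and semialgebraic, and let $Q(X)$ have a tame law. Then for every $K>1$ there exist $m,L,\nu$ for which Assumption 2 holds.*

The proof is in Appendix C. Combining Theorem 4.2 with Corollary 3.3(b), for $\theta=\gamma$, gives Informal Theorem 1.

### 4.1 Maxima of Affine Scores

The three examples of WCAS fit our setting.

- For the optimal policy value, $\phi=\max$. Assumption 2 then depends only on the treatment contrasts, so only their law needs to be tame.
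- For the conditional Balke–Pearl bounds, $A$ is the instrument and $Y$ is the vector of indicators of the treatment–outcome cells. The lower bound uses a maximum of eight affine functions.
- For the $L^1$ calibration error, $N=1$, $X$ is the prediction, $Y$ is the prediction error, and $\phi(u)=|u|$.

### 4.2 Non-Convex and Non-Polyhedral Functionals

The following functions are also Lipschitz and semialgebraic:

- any finite composition of maxima, minima and affine maps, including maximin values, minimax regrets and medians across treatments;
- the value of a zero-sum game, as a function of its payoff matrix;
- any ordered eigenvalue of a symmetric matrix, and any singular value;
- the Euclidean norm, which gives a multiclass calibration error.

Under a tame law, non-unique equilibria and repeated eigenvalues may occur with positive probability. By Lemma A.1, both $\phi_s$ and $\nabla\phi_s$ are integrals of values of $\phi$, so the estimator never has to locate a kink.

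## 5 Lower Bounds

We work in a simple randomized trial. The covariate $X$ is uniform on $[0,1]$, the treatment $A\in\{0,1\}$ is a fair coin, and $Y\in\{-2,2\}$. We set $Q(0,\cdot)=0$ and $Q(1,\cdot)=\tau$ with $|\tau|\le1$, so that $V^*=\mathbb E[\tau_+]$. Everything except $\tau$ is known. The analyst is given $\widehat Q=(0,\widehat\tau)$ and a number $\epsilon\in(0,1]$ such that $\|\widehat\tau-\tau\|_2\le\epsilon$.

**Theorem 5.1.** *Fix $K>1$ and take $\widehat\tau=0$. For every sufficiently small $\epsilon$, every $n$ and every estimator $\widetilde V$, there is a $\tau$ such that $\|\tau\|_2\le\epsilon$, the law of $|\tau|$ on $(0,1]$ has density at most $t^{K-2}$, and*

$$P\Big(|\widetilde V-V^*|\ge\tfrac1{4K}\,\epsilon^{2K/(K+1)}\Big)\ge\tfrac13.$$

*If the density condition is replaced by $\tau\in\{-1,0,1\}$, the same holds with error $\epsilon^2/4$.*

By Proposition 2.1(a), the first class satisfies Assumption 2 with $m=1$ and order $K$. With known propensity and $s=\epsilon^{2/(K+1)}$, Theorem 3.2 gives error $O(n^{-1/2}+\epsilon^{2K/(K+1)})$ for every fixed $m$. The dependence on $\epsilon$ is therefore optimal, and a fixed number of unknown exponents costs only a constant factor.

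Taking $K=1+\delta$ shows that the exponent in (1) cannot be improved uniformly under a margin condition alone. The three-valued laws are tame and satisfy Assumption 2 uniformly at every order, so the exponent $1/4$ cannot be lowered either.

One might hope to replace extrapolation by a better smoother. Call an estimator a *fixed-smoother estimator* if it has the form

$$\mathbb P_n\Big[\varphi(\widehat Q(X))+2g_A(\widehat Q(X))\{Y-\widehat Q(A,X)\}\Big],$$

where $\varphi,g_0,g_1$ are non-random, measurable and locally bounded. These functions may depend on $n$, $\epsilon$ and the model class. The definition includes the de-biased softmax, higher-order kernels, and every linear extrapolation with preassigned weights.

For $\delta_0>0$, let $\mathcal T(\delta_0)$ contain all $\tau$ whose law is symmetric and satisfies $P(|\tau|\le t)=t^\delta$ on $[0,1]$ for some $\delta\ge\delta_0$.

**Theorem 5.2.** *Take worst cases over $\tau\in\mathcal T(\delta_0)$ and over $\widehat\tau$ with $\|\widehat\tau-\tau\|_2\le\epsilon$.*

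(a) *For every $\lambda$ with*

$$0<\lambda<\frac2\pi\arcsin\frac1{2+\delta_0},$$

*every fixed-smoother estimator has worst-case absolute bias at least $c\,\epsilon^{2(1-\lambda)}$, where $c>0$ depends only on $\lambda$ and $\delta_0$.*

(b) *For every $K>1$, the estimator (4) with $m=1$ and $s=\epsilon^{2/(K+1)}$ has worst-case root mean squared error at most $C_{K,\delta_0}\big(n^{-1/2}+\epsilon^{2K/(K+1)}\big)$.*

Write $\epsilon=n^{-r}$. To have root-$n$ risk on this family, a fixed smoother needs $r\ge0.319$ when $\delta_0=1$. The lower bound on $r$ tends to $3/8$ as $\delta_0\to0$. Three softplus estimates combined by (3) succeed for every $r>1/4$.

**Remark 5.3.** Even a temperature chosen with knowledge of $\delta$ does not let the softmax improve on (1) for these laws. Take $\widehat\tau=\tau\mathbf 1\{|\tau|>t\}$ with $t=\epsilon^{2/(2+\delta)}$. By symmetry the correction term has mean zero. Since the softmax is at most the maximum, the mean of the estimator at every temperature is at most

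$$\mathbb E[\widehat\tau_+]=V^*-\frac{\delta}{2(1+\delta)}\,\epsilon^{2(1+\delta)/(2+\delta)}.$$

The same bound holds for the value of every policy that is a function of $\widehat\tau$.

## 6 Conclusion

For tame laws and Lipschitz semialgebraic functionals, non-differentiability costs only an arbitrarily small power of $n$ in the regression rate, whatever the ties and the margin exponent. Choosing the extrapolation weights from the data achieves a rate that no fixed smoother achieves.

The results have several limits.

- An expansion of order $K>1+\delta$ is more than a margin condition provides. Theorem 5.1 shows that some additional assumption is needed.
- The guarantee for tame laws is pointwise. Uniformity holds over classes with common constants in Assumption 2, and we do not claim regularity at ties.
- The user must supply a regression rate in order to set the temperature.
- The worst-case constant in Theorem 3.2 is exponential in $m$, and we have not studied finite-sample performance numerically.

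It remains open whether the temperature can be selected without a known nuisance rate, and whether the conditional expansion of Appendix E can be replaced by a tameness condition.

## A Properties of the Smoother

Let $\ell$ be a Lipschitz constant of $\phi$. Put $D_s(u,v)=\{\phi(u+sv)-\phi(u)\}/s$ and $D_0(u,v)=\phi'(u;v)$. Both are bounded in absolute value by $\ell|v|$.

**Lemma A.1.** *For $j\ge1$,*

$$\phi_s(u)-\phi(u)=s\!\int\! D_s(u,v)\kappa(v)\,dv,\qquad\nabla^j\phi_s(u)=(-1)^js^{1-j}\!\int\! D_s(u,v)\nabla^j\kappa(v)\,dv.$$

*Consequently $|\phi_s-\phi|\le Cs$, $|\nabla^j\phi_s|\le C_js^{1-j}$, $\nabla\phi_s\to w$ pointwise, and*

$$\Omega(s)^2\le C\,\mathbb E\int|D_s(Q,v)-D_0(Q,v)|\,|\nabla\kappa(v)|\,dv\longrightarrow0.\tag{5}$$

*Where $\phi$ is differentiable, $w=\nabla\phi$.*

*Proof.* The first identity is the definition. For the second, differentiate $\phi_s(u)=\int\phi(y)s^{-d}\kappa((y-u)/s)\,dy$ and use $\int\nabla^j\kappa=0$. The bounds follow from $|D_s|\le\ell|v|$, and the limits follow by dominated convergence. The inequality in (5) uses the boundedness of $\nabla\phi_s-w$. Finally, integration by parts gives $-\int(q^\top v)\nabla\kappa(v)\,dv=q$ for every vector $q$. ∎

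**Proof of Proposition 2.1.** (a) Let $\ell$ bound the norms of the slopes of all the affine functions. If $\Delta>2\ell s|v|$, a function that is not maximal at $Q$ is not maximal at $Q+sv$. In that case $D_s(Q,v)=D_0(Q,v)$. Hence

$$\mathbb E|D_s(Q,v)-D_0(Q,v)|\le2\ell|v|\,H(2\ell s|v|)^\delta.$$

Integrating against $\kappa$ gives the expansion with $b(s)=s\,\mathbb E\int D_0(Q,v)\kappa(v)\,dv$. Integrating against $|\nabla\kappa|$ and using (5) gives $\Omega(s)^2\le Cs^\delta$.

(b) For the softplus,

$$\phi_s(Q)-\phi(Q)=s\log(1+e^{-|\tau|/s})=s\int_0^\infty\frac{\mathbf 1\{|\tau|\le sx\}}{1+e^x}\,dx.\tag{6}$$

Take expectations and insert the assumed expansion. The term $c_it^{\delta_i}$ contributes a multiple of $s^{1+\delta_i}$. The remainder is at most $Hs^K\int_0^\infty x^{K-1}(1+e^x)^{-1}dx$. The bound on $\Omega$ follows from (a). ∎

## B Proofs from Section 3

**Lemma B.1.** *Under Assumption 1, for $0<s\le1$,*

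$$\mathbb E\big|\mathbb E[\Psi_s\mid X]-\phi_s(Q)\big|\le C(\epsilon^2/s+\epsilon\,\epsilon_p),$$

$$\|\Psi_s-V^*-\rho\|_2\le C\{\epsilon/s+\epsilon_p+s+\Omega(s)\}.$$

*Proof.* Suppressing $X$ and writing treatments as subscripts,

$$\begin{aligned}\mathbb E[\Psi_s\mid X]-\phi_s(Q)={}&\phi_s(\widehat Q)+\nabla\phi_s(\widehat Q)^\top(Q-\widehat Q)-\phi_s(Q)\\&+\sum_a\Big(\frac{p_a}{\widehat p_a}-1\Big)\nabla_a\phi_s(\widehat Q)^\top(Q_a-\widehat Q_a).\end{aligned}$$

By Lemma A.1, the first line on the right is at most $C|\widehat Q-Q|^2/s$ in absolute value. The second is at most $C|\widehat p-p|\,|\widehat Q-Q|$. The Cauchy–Schwarz inequality gives the first claim.

For the second claim, put $\widehat\alpha=\nabla_A\phi_s(\widehat Q)/\widehat p_A$ and $\alpha=w_A(Q)/p_A$. Then

$$\Psi_s-V^*-\rho=\{\phi_s(\widehat Q)-\phi(Q)\}+\widehat\alpha^\top(Q_A-\widehat Q_A)+(\widehat\alpha-\alpha)^\top(Y-Q_A).$$

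The first two terms have norm at most $C(s+\epsilon)$. In the third, $Y-Q_A$ is bounded and $\|\widehat\alpha-\alpha\|_2\le C\{\epsilon/s+\Omega(s)+\epsilon_p\}$. ∎

**Proof of Theorem 3.2.** Since $\mathbb E\rho=0$, we can write $\mathbb P_n\Psi_{s_j}=(V^*+\mathbb P_n\rho)+b(s_j)+e_j$, where

$$e_j=\{V(s_j)-V^*-b(s_j)\}+\{\mathbb E\Psi_{s_j}-V(s_j)\}+(\mathbb P_n-\mathbb E)(\Psi_{s_j}-V^*-\rho).$$

Assumption 2 bounds the first term. Lemma B.1 bounds the second term and the variance of the third. Since $s_j=2^{-j}s$, this gives $(\mathbb Ee_j^2)^{1/2}\le C2^jR$. Summing over $j\le2m$ yields $(\mathbb E\max_je_j^2)^{1/2}\le2C\,4^mR$. Lemma 3.1 completes the proof. ∎

**Proof of Corollary 3.3.** In case (a), $s_n\ge n^{-1/2}$ implies $\epsilon/s_n=o_{\mathbb P}(1)$. Every term of $R$ is then $o_{\mathbb P}(n^{-1/2})$.

In case (b), Assumption 2 holds with $m_n$ in place of $m$ for large $n$, and $36^{m_n}=n^{o(1)}$. We have $K\theta>1/2$ and $\theta<2\gamma\le\gamma+1/4$. Hence every term of $R$ is $O_{\mathbb P}(n^{-1/2-c})$ for some $c>0$.

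In both cases, asymptotic linearity follows from Theorem 3.2 and the conditional Markov inequality. Lemma B.1 gives $\mathbb P_n(\Psi_{s_n}-V^*-\rho)^2=o_{\mathbb P}(1)$. Since $\rho$ is uniformly bounded, $\widehat\sigma^2-\operatorname{Var}\rho=o_{\mathbb P}(1)$, and Lindeberg's theorem gives the coverage statement. ∎

## C Proof of Theorem 4.2

We use two published results.

**Fact C.1** (rectilinearization; Cluckers and Miller, 2013, in the case without parameters). *Let $E\subset\mathbb R^k$ be subanalytic, and let $f_1,\dots,f_r$ be subanalytic functions on $E$. Up to a null set, $E$ is a finite disjoint union of images of analytic diffeomorphisms $\pi$. Each $\pi$ is defined on a set $W=W'\times(0,1)^l$, where $W'$ has compact closure in $(0,1]^{k-l}$. On $W$, the Jacobian $\det D\pi$ and each $f_i\circ\pi$ have the form*

$$c\,t^\alpha\,\Upsilon(\psi(t)).$$

*Here $c\in\mathbb R$, $\alpha\in\mathbb Q^k$, $\psi$ is a finite tuple of monomials with rational exponents that is bounded on $W$, and $\Upsilon$ is positive and analytic near the closure of $\psi(W)$.*

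**Fact C.2** (Comte et al., 2000; Cluckers and Miller, 2011; combined with Puiseux's theorem). *Let $F(x,s)$ be bounded and subanalytic with bounded support. For small $s>0$, the integral $\int F(x,s)\,dx$ is a polynomial in $\log s$ whose coefficients are convergent Puiseux series. In particular, if it tends to zero as $s\to0$, it is $O(s^c)$ for some $c>0$.*

**Lemma C.3.** *Let $F(x,s)$ be bounded and subanalytic on a bounded subanalytic set $E\subset\{0<s<1\}$. For $h\in C^\infty$ on the ambient space, put*

$$I_h(z)=\int_Es^zF(x,s)h(x,s)\,dx\,ds,\qquad\operatorname{Re}z>-1.$$

*Then $I_h$ extends meromorphically to $\mathbb C$, with only real poles. For each $S>0$ there is an integer $J_S$, not depending on $h$, such that*

$$|I_h(z)|\le C_{h,S}|z|^{J_S}\qquad\text{for }-S\le\operatorname{Re}z\le0,\quad|\operatorname{Im}z|\ge1.$$

*Proof.* Apply Fact C.1 to $F$ and to all coordinate functions. Call the last $l$ coordinates of $W$ $t_1,\dots,t_l$. Substitute $t_j\mapsto t_j^q$ in these coordinates, with $q$ chosen so that all their exponents become integers. Powers of the other coordinates are positive and analytic near the closure of $W'$.

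A monomial that is bounded on $W$ has non-negative exponents in $t_1,\dots,t_l$. The same holds for the Jacobian, because it is integrable and its exponents are integers. Thus $\pi$, $F\circ\pi$ and $|\det D\pi|$ extend analytically to a neighborhood of $\overline W$. Moreover $s\circ\pi=e(t)\prod_jt_j^{a_j}$, with integers $a_j\ge0$ and with $e$ positive and analytic on that neighborhood. For $\operatorname{Re}z>0$, it follows that $I_h$ is a finite sum of integrals

$$\int_W\prod_{j=1}^lt_j^{a_jz}\;e(t)^z\,\widetilde h(t)\,dt,$$

with $\widetilde h$ smooth near $\overline W$.

In each coordinate with $a_j\ge1$, apply $J$ times the identity

$$\int_0^1t^\mu H(t)\,dt=\frac{H(1)}{\mu+1}-\frac1{\mu+1}\int_0^1t^{\mu+1}H'(t)\,dt.$$

If $J\ge S\max_ja_j$, the resulting integrals are holomorphic on a neighborhood of $\{\operatorname{Re}z\ge-S\}$. The only poles come from the denominators $a_jz+i$ with $1\le i\le J$, so they are real. These denominators have modulus at least one when $|\operatorname{Im}z|\ge1$.

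In the strip, $e(t)^z$ is bounded, and each derivative in $t$ produces at most one factor of $z$. At most $lJ$ derivatives are taken, and this number does not depend on $h$. ∎

**Proof of Theorem 4.2.** Both $V(s)-V^*$ and $\Omega(s)^2$ are linear in the law of $Q(X)$, and a union of power families is a power family. It therefore suffices to treat a single component $g(U)$.

*Step 1: a bounded subanalytic integrand.* Substitute $v(y)=y/(1-|y|^2)$ for $|y|<1$, and let $\mathcal J(y)$ be the Jacobian. Define

$$F(u,y,s)=(1-|y|^2)\,D_s(g(u),v(y)),\qquad u\in D,\quad|y|<1,\quad0\le s<1.$$

This function is subanalytic and bounded by $\ell$. For any Schwartz function $\zeta$, the function

$$\zeta^\sharp(y)=\zeta(v(y))\,\mathcal J(y)/(1-|y|^2)$$

extends by zero to a smooth function on $\mathbb R^d$. Indeed, the derivatives of $\zeta$ at $v(y)$ decay faster than every power of $1-|y|^2$. By Lemma A.1,

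$$V(s)-V^*=s\iint F(u,y,s)\,f(u)\,\kappa^\sharp(y)\,du\,dy.\tag{7}$$

*Step 2: the Mellin transform decays rapidly.* We have

$$\phi_s(u)-\phi(u)=\int\{\phi(u+x)-\phi(u)\}\,s^{-d}\kappa(x/s)\,dx.$$

Applying $s\partial_s$ to this expression replaces $\kappa$ by the Schwartz function $-\operatorname{div}(v\kappa(v))$. Thus every $(s\partial_s)^j\{V(s)-V^*\}$ has the form (7), with the same $F$ and another Schwartz function.

Let $\chi$ be smooth, equal to one for $s\le1/2$ and zero for $s\ge3/4$. Put $B(s)=\chi(s)\{V(s)-V^*\}$. By Leibniz's rule there are smooth functions $h_j$ with

$$(s\partial_s)^jB(s)=s\iint F(u,y,s)\,h_j(u,y,s)\,du\,dy=O(s).$$

The transform $\mathcal M(z)=\int_0^1s^{z-1}B(s)\,ds$ is therefore holomorphic for $\operatorname{Re}z>-1$. Integration by parts gives

$$(-z)^j\mathcal M(z)=I_{h_j}(z)\qquad\text{for every }j\ge0.$$

By Lemma C.3, $\mathcal M$ is meromorphic, and its poles lie in $(-\infty,-1]$. Since $J_S$ does not depend on $j$, the function $\mathcal M$ decays faster than every power of $|\operatorname{Im}z|$ in each strip $-S\le\operatorname{Re}z\le0$.

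*Step 3: the expansion.* Choose $S\ge K$ such that $-S$ is not a pole. Mellin inversion and a shift of the contour give

$$B(s)=\sum_{-S<z_0\le-1}\operatorname*{Res}_{z=z_0}\{s^{-z}\mathcal M(z)\}+\frac1{2\pi i}\int_{\operatorname{Re}z=-S}s^{-z}\mathcal M(z)\,dz.$$

The integral is $O(s^S)$. There are finitely many residues, and each is $s^{-z_0}$ times a real polynomial in $\log s$. Their sum $b(s)$ lies in the span of a power family. This proves the first bound of Assumption 2 for $s\le1/2$. Enlarging $L$ covers $s\le1$.

*Step 4: the gradient.* By (5) and the boundedness of $f$ and $(\nabla\kappa)^\sharp$,

$$\Omega(s)^2\le C\iint|F(u,y,s)-F(u,y,0)|\,du\,dy.$$

The right side tends to zero by dominated convergence. By Fact C.2 it is $O(s^c)$ for some $c>0$. ∎

## D Proofs from Section 5

**Proof of Theorem 5.1.** Put $t=\epsilon^{2/(K+1)}$ and $x_0=t^{K-1}/(K-1)$. For small $\epsilon$ we have $x_0\le1$. Let

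$$\vartheta(x)=\{(K-1)x\}^{1/(K-1)}\,\mathbf 1\{x\le x_0\}.$$

Away from zero, $\vartheta(X)$ has density $u^{K-2}$ on $(0,t)$. Hence $\|\vartheta\|_2\le\epsilon$ and $\mathbb E\vartheta=t^K/K$.

Divide $[0,x_0]$ into $q$ equal cells, and split each cell into two parts on which $\vartheta$ has equal integrals. For $\sigma\in\{-1,1\}^q$, let $\tau_\sigma$ equal $\sigma_i\vartheta$ on the first part of cell $i$ and $-\sigma_i\vartheta$ on the second, and zero outside $[0,x_0]$. Every $\tau_\sigma$ has value $V^*=t^K/(2K)$. The function $\tau=0$ has value zero.

Relative to $\tau=0$, one observation has likelihood ratio $1+AY\tau_\sigma(X)/4$. For independent uniform $\sigma$ and $\sigma'$, the chi-square divergence between the mixture of the $n$-sample laws and the null law is

$$\mathbb E\Big(1+\tfrac18\int\tau_\sigma\tau_{\sigma'}\Big)^n-1.$$

The integral is bounded by one, has mean zero, and has variance at most $1/q$. For fixed $n$, the divergence therefore tends to zero as $q\to\infty$. Choose $q$ so that the total variation distance is at most $1/3$. The two error probabilities of the test $\mathbf 1\{\widetilde V\ge t^K/(4K)\}$ then sum to at least $2/3$, which proves the first claim.

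For the second claim, repeat the argument with $\vartheta=\mathbf 1_{[0,\epsilon^2]}$. ∎

**Proof of Theorem 5.2(a).** Let $b$ be the worst-case absolute bias, which we may assume finite. Let $\mu_\delta(dt)=\delta t^{\delta-1}dt$ on $[0,1]$, and put

$$h_0=\varphi(0,0),\qquad h(t)=\tfrac12\{\varphi(0,t)+\varphi(0,-t)\}-h_0.$$

*Step 1: two constraints on the smoother.* For a measurable set $S\subset(0,1]$, take $\widehat\tau=\tau\mathbf 1\{|\tau|\notin S\}$. Then $\|\widehat\tau-\tau\|_2^2=\int_St^2d\mu_\delta$. The correction term has mean $g_1(0,0)\,\mathbb E[\tau\mathbf 1\{|\tau|\in S\}]=0$. The estimator thus has mean $h_0+\int_{S^c}h\,d\mu_\delta$. Taking $S$ empty gives

$$\Big|h_0+\int h\,d\mu_\delta-\frac{\delta}{2(\delta+1)}\Big|\le b\qquad\text{for all }\delta\ge\delta_0.\tag{8}$$

Comparing a general $S$ with the empty set gives

$$\Big|\int_Sh\,d\mu_{\delta_0}\Big|\le2b\qquad\text{whenever}\quad\int_St^2d\mu_{\delta_0}\le\epsilon^2.\tag{9}$$

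*Step 2: truncation.* Put $B=2b/\epsilon^2$ and $S_\pm=\{t:\pm h(t)>Bt^2\}$. Suppose $\int_{S_+}t^2d\mu_{\delta_0}>\epsilon^2$. Then a subset of $S_+$ on which this integral equals $\epsilon^2$ violates (9). The same reasoning applies to $S_-$. Hence (9) applies to both sets, and

$$\int_{S_+\cup S_-}|h|\,d\mu_{\delta_0}\le4b.$$

Define

$$H(z)=\int_{(0,1]\setminus(S_+\cup S_-)}h(t)\,t^{z-1}dt.$$

This is holomorphic for $\operatorname{Re}z>-2$, with $|H(z)|\le B/(\operatorname{Re}z+2)$. Since $\mu_\delta\le(\delta/\delta_0)\mu_{\delta_0}$, inequality (8) gives

$$\Big|h_0+\delta H(\delta)-\frac{\delta}{2(\delta+1)}\Big|\le\frac{5b\,\delta}{\delta_0}\qquad\text{for all }\delta\ge\delta_0.\tag{10}$$

At $\delta=\delta_0$, using $b\le B/2$, this implies $|h_0|\le4B+1$.

*Step 3: analytic continuation.* Let

$$G(z)=\frac{2(z+1)\{h_0+zH(z)\}-z}{(z+3)^2}.$$

Then $G(-1)=1/4$. By (10), $|G|\le10b/\delta_0$ on $[\delta_0,\infty)$. In particular $b>0$, since otherwise $G$ would vanish identically.

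Choose $\xi\in(0,1)$ such that

$$\lambda=\frac2\pi\arcsin\frac{1-\xi}{2-\xi+\delta_0}.$$

On the half-plane $\operatorname{Re}z\ge-2+\xi$ we have $|G|\le C_\xi(1+B)$. On the interior of this half-plane with the ray $[\delta_0,\infty)$ removed, the function

$$\omega(z)=\frac2\pi\operatorname{Re}\arcsin\frac{z+2-\xi}{2-\xi+\delta_0}$$

is bounded and harmonic. Its boundary values are one on the ray and zero on the vertical line, and $\omega(-1)=\lambda$. The function

$$\log|G|-\omega\log(10b/\delta_0)-(1-\omega)\log\{C_\xi(1+B)\}$$

is subharmonic, bounded above, and non-positive at every finite boundary point. By the Phragmén–Lindelöf principle it is non-positive throughout. At $z=-1$ this reads

$$\tfrac14\le(10b/\delta_0)^\lambda\,\{C_\xi(1+B)\}^{1-\lambda}.$$

If $B\le1$, then $b$ is bounded below by a positive constant. If $B>1$, substituting $B=2b/\epsilon^2$ gives $b\ge c\,\epsilon^{2(1-\lambda)}$. Since $\epsilon\le1$, the claim holds in both cases. ∎

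**Proof of Theorem 5.2(b).** We have $P(|\tau|\le t)=\min(t,1)^\delta\le t^{\delta_0}$. If $\delta\ge K-1$, this probability is at most $t^{K-1}$. If $\delta<K-1$, it differs from $t^\delta$ by at most $t^{K-1}$. Proposition 2.1(b) therefore applies with $m=1$, $H=1$ and $\nu=\delta_0/2$, uniformly over $\mathcal T(\delta_0)$. Now apply Theorem 3.2 with $\epsilon_p=0$, noting that $\epsilon/s\le1$ and that $\rho$ is bounded. ∎

## E Two-Stage Treatment Regimes

Let $Z=(X_1,A_1,X_2,A_2,Y)$, with histories $H_1=X_1$ and $H_2=(X_1,A_1,X_2)$. Assume that $Y$ is real and bounded, and that both propensities and their estimates are at least $\eta$. Take $\phi=\phi_0=\max$, and define

$$Q_2(a,H_2)=\mathbb E[Y\mid H_2,A_2=a],\qquad Q_1^r(a,H_1)=\mathbb E[\phi_r(Q_2)\mid H_1,A_1=a].$$

Put $V(s,r)=\mathbb E[\phi_s(Q_1^r)]$. Under consistency and sequential ignorability, the optimal value is $V^*=V(0,0)$.

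Following WCAS, we nest the scores. Let $\Psi_r^{(2)}$ be the score (2) for the second stage. Let $\Psi_{s,r}$ be the score (2) for the first stage, with outcome $\Psi_r^{(2)}$ and regression estimate $\widehat Q_1^r$. The limiting influence function is

$$\begin{aligned}\rho={}&\phi(Q_1^0)-V^*\\&+\frac{w_{A_1}(Q_1^0)}{p_1(A_1\mid H_1)}\Big[\phi(Q_2)+\frac{w_{A_2}(Q_2)}{p_2(A_2\mid H_2)}\{Y-Q_2(A_2,H_2)\}-Q_1^0(A_1,H_1)\Big].\end{aligned}$$

**Assumption 3.** The law of $Q_1^0$ satisfies Assumption 2 with order $K>2$. In addition, there is a non-random power family $\mathcal A$ of size $m$ such that, almost surely and for all $a$ and $0<r\le1$,

$$|Q_1^r(a,H_1)-Q_1^0(a,H_1)-b_{a,H_1}(r)|\le Lr^K.$$

Here $b_{a,H_1}$ lies in the span of $\mathcal A$ and has measurable coefficients.

For a binary second treatment, (6) shows that the second condition holds whenever the expansion in Proposition 2.1(b) holds conditionally on $(H_1,A_1)$, with non-random exponents and a non-random remainder constant.

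Set $J=\lceil2K\rceil$ and $m'=(m+1)^J$, and fix $\theta$ with $1/(2K)<\theta\le1/4$. Use temperatures $s_i=2^{-i}n^{-\theta}$ for $0\le i\le2m$ and $r_j=2^{-j}s_{2m}^2$ for $0\le j\le2m'$. We extrapolate the second stage first:

$$\widetilde V_i=\mathrm{Ext}_{m'}\big((\mathbb P_n\Psi_{s_i,r_j})_j\big),\qquad\widehat V=\mathrm{Ext}_m\big((\widetilde V_i)_i\big).$$

The number of nuisance fits does not depend on $n$.

**Theorem E.1.** *Fix a law satisfying the conditions above and Assumption 3. Suppose $\widehat Q_2$ and every $\widehat Q_1^{r_j}$ have $L^2$ error $o_{\mathbb P}(n^{-1/4-\theta})$, and both propensity estimates have $L^2$ error $O_{\mathbb P}(n^{-1/4})$. Then*

$$\sqrt n(\widehat V-V^*)=\sqrt n\,\mathbb P_n\rho+o_{\mathbb P}(1).$$

*Proof.* Let $\epsilon$ and $\epsilon_p$ be the largest regression and propensity errors. Fix a grid point $(s,r)$. Then $r\le s^2$ and $r\asymp n^{-2\theta}$.

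*Step 1: a single grid point.* The first-stage weight is bounded and $H_2$-measurable. By Lemma B.1, replacing $\Psi_r^{(2)}$ with $\phi_r(Q_2)$ changes $\mathbb E\Psi_{s,r}$ by at most $C(\epsilon^2/r+\epsilon\epsilon_p)$. Applying Lemma B.1 again, with outcome $\phi_r(Q_2)$, gives

$$\mathbb E\Psi_{s,r}=V(s,r)+o_{\mathbb P}(n^{-1/2}).$$

Since $\epsilon/r=o_{\mathbb P}(1)$, Lemma B.1 and (5) show that $\Psi_r^{(2)}$ converges in $L^2$, in probability, to its bounded limiting score. Also $|Q_1^r-Q_1^0|\le Cr$, so

$$\|\nabla\phi_s(\widehat Q_1^r)-w(Q_1^0)\|_2\le C(\epsilon+r)/s+Ls^\nu=o_{\mathbb P}(1).$$

Hence $\|\Psi_{s,r}-V^*-\rho\|_2=o_{\mathbb P}(1)$, and

$$\mathbb P_n\Psi_{s,r}=V(s,r)+\mathbb P_n\rho+o_{\mathbb P}(n^{-1/2}).\tag{11}$$

*Step 2: expansion in $r$.* Write $\mathbf b(r)=(b_{a,H_1}(r))_a$. Then $|\mathbf b(r)|\le Cr$. Assumption 3, Taylor's theorem and Lemma A.1 give

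$$\phi_s(Q_1^r)=\phi_s(Q_1^0)+\sum_{l=1}^{J-1}\frac1{l!}\nabla^l\phi_s(Q_1^0)\big[\mathbf b(r)^{\otimes l}\big]+O(r^K+s^{1-J}r^J).$$

The remainder is $O(r^K)$, because $s\ge r^{1/2}$ and $J\ge2K$.

The products of between one and $J$ members of $\mathcal A$ form a non-random power family $\mathcal A'$ of size $m'$. As a function of $r$, the Taylor sum lies in the span of $\mathcal A'$. Its values on the grid $(r_j)$ therefore form a bounded random vector in a fixed linear subspace, and the expectation of that vector lies in the same subspace. So for each $i$ there is a function $b_i$ in the span of $\mathcal A'$ with

$$V(s_i,r_j)=V(s_i,0)+b_i(r_j)+o(n^{-1/2})\qquad\text{for all }j.$$

*Step 3: two extrapolations.* Lemma 3.1 places no restriction on the coefficients of $b_i$, which depend on $n$. Together with (11), it gives

$$\widetilde V_i=V(s_i,0)+\mathbb P_n\rho+o_{\mathbb P}(n^{-1/2}).$$

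Since $K\theta>1/2$, Assumption 2 for $Q_1^0$ gives $V(s_i,0)=V^*+b(s_i)+o(n^{-1/2})$. A second application of Lemma 3.1 completes the proof. ∎
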